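# Sum-of-Squares Conjugates of Unitarily Invariant Matrix Functions

Claude

*Autonomous unpublished manuscript*

Lewis showed that Fenchel conjugation commutes with the singular value map, for real and complex matrices alike. We show that the sum-of-squares relaxations of the conjugate do not, and that they separate the two fields. Our main example is the set of matrices of rank at most two and Frobenius norm one. For its diagonal real members, and for real matrices of any size, the second relaxation of the support function is exact. For complex matrices with at least four rows and four columns no relaxation is exact: the worst relative error at level $k$ has order precisely $k^{-2}$ as $k\to\infty$, uniformly in the size. We also compute every relaxation of the best rank-one approximation problem, and find the sizes for which the relaxed formula holds at all rank-one arguments.

*Keywords*: unitarily invariant function, Fenchel conjugacy, sum of squares, theta body, low-rank matrix.

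*2020 Mathematics Subject Classification:* Primary: 15A60 90C22, Secondary: 14P10 52A41

## 1. Introduction

Let $\mathbb F^{m\times n}$ be the space of $m\times n$ matrices over $\mathbb F=\mathbb R$ or $\mathbb C$, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY^*$. Transposing if necessary, we take $m\le n$. The unitarily invariant functions on this space are the composites $f\circ\sigma$, where $\sigma(X)\in\mathbb R^m$ lists the singular values in nonincreasing order and $f$ is *absolutely symmetric* (unchanged by signed permutations). Extending von Neumann's duality theorem for norms, Lewis [9] proved that

$$(f\circ\sigma)^*=f^*\circ\sigma .\tag{1.1}$$

Neither the field nor the shape of the matrices matters.

For polynomial data, a conjugate is commonly bounded by semidefinite programming [8], [11]. One requires the Fenchel inequality to be witnessed by squares of polynomials of degree at most $k$. This gives relaxed conjugates $g^{[1]}\ge g^{[2]}\ge\dots\ge g^*$, which for indicator functions describe the *theta bodies* of Gouveia, Parrilo and Thomas [6]. We ask whether (1.1) can be improved to

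$$(f\circ\sigma)^{[k]}=f^{[k]}\circ\sigma ,\tag{1.2}$$

or at least whether exactness at some level passes from $f$ to $f\circ\sigma$.

Earlier work makes this plausible. Semidefinite representability does pass from $f$ to $f\circ\sigma$ [1, §4.2]. Bettiol, Kummer and Mendes [2] extend that principle to polar representations. They also conjecture a transfer of sums of squares for invariant polynomials, whereas ours contain the non-invariant term $\langle X,Y\rangle$. The closest result we know is that of Rauhut and Stojanac [12]: the first theta body of the real rank-one matrices of norm one is already their convex hull.

Both improvements are nevertheless false. Let $S$ consist of the unit vectors with at most two nonzero components. In Section 3 we show that level two is exact for $S$, and for $\sigma^{-1}(S)$ in every real matrix space. For complex matrices with $m\ge4$, the worst relative error $\varepsilon_k$ is positive for every $k$, and

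$$10^{-6}\le k^2\varepsilon_k\le 2\cdot10^4\qquad(k\ge9).\tag{1.3}$$

In Section 2 we give a complex example with unbounded domain in which the two sides of (1.2) differ by a factor $m/2$ at every level. We also show, over either field, that (1.2) holds at rank-one matrices for all $f$ and $k$ exactly when $m=1$ or $m=n$.

Sets with no exact theta body are known, but the two familiar causes are absent from our main example. It lies on a sphere, so it has no convex-singular point in the sense of [5]. Its convex hull has a semidefinite representation, unlike the sets in [13]. Our lower bound does borrow two ideas: magnifying a certificate near one point, as in Scheiderer [13], and bounding its degree by inequalities for derivatives, as in Stengle [14]. The upper bound has the same order as that of Fang and Fawzi [4] for polynomials on the whole sphere, although our proof is different.

## 2. Relaxed conjugates of unitarily invariant functions

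We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\operatorname{Diag}x$ for the $m\times n$ matrix with diagonal $x$. We put $E=\operatorname{Diag}e_1$. The indicator function $\delta_S$ is zero on $S$ and $+\infty$ elsewhere. Polynomials are real polynomials in real coordinates, so over $\mathbb C$ they may involve both the entries and their conjugates.

For a subset $S$ of a Euclidean space and $k\ge1$, let $\Sigma_k(S)$ be the cone of functions on $S$ of the form $\|\Phi(\cdot)\|^2$, where $\Phi$ is a finite vector of polynomials of degree at most $k$. Products satisfy $\Sigma_k(S)\Sigma_l(S)\subset\Sigma_{k+l}(S)$. For a proper function $g$, the *conjugate of level $k$* is

$$g^{[k]}(y)=\inf\{t\mid t+g-\langle\cdot,y\rangle\in\Sigma_k(\operatorname{dom}g)\}.$$

Certificates need only hold on $\operatorname{dom}g$. Hence no better choice of defining equations can evade our lower bounds.

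**Proposition 2.1.** *Let $f$ be proper and absolutely symmetric. Then $f^{[k]}$ is convex and absolutely symmetric, $(f\circ\sigma)^{[k]}$ is convex and unitarily invariant, and*

$$(f\circ\sigma)^{[k]}\ \ge\ f^{[k]}\circ\sigma\ \ge\ f^*\circ\sigma .$$

*Both $f^{[k]}(y)$ and $(f\circ\sigma)^{[k]}(\operatorname{Diag}y)$ are nondecreasing in each $|y_i|$.*

**Proof.** Certificates can be averaged, composed with linear isometries preserving the function, and restricted to real diagonal matrices. This gives convexity, invariance and the first inequality. The second holds because squares are nonnegative. Finally, an even convex function of one variable is nondecreasing on $\mathbb R_+$. □

We begin with the part of (1.2) that survives. For a related use of tensor powers, see [7].

**Theorem 2.2. (Rank-One Formula)** *Suppose that $m=1$ or $m=n$, and that $f$ is proper and absolutely symmetric. Then (1.2) holds, for all $k$, at every matrix of rank at most one. For $Y$ of rank $r$,*

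$$(f\circ\sigma)^{[k]}(Y)\le f^{[k]}(r\,\sigma(Y)).\tag{2.1}$$

**Proof.** Suppose that $t+f(x)-bx_1=\sum_\phi\phi(x)^2$ on $\operatorname{dom}f$, with $\deg\phi\le k$. For the first assertion it suffices to find a certificate of level $k$ for

$$G(X)=t+f(\sigma(X))-b\langle X,E\rangle .$$

If $m=1$, write $\phi(x)=\alpha(x^2)+x\beta(x^2)$. Comparing values at $\pm x$ gives $\sum(\alpha^2+x^2\beta^2)=t+f$ and $2x\sum\alpha\beta=-bx$ on $\operatorname{dom}f$. Hence $G=\sum\|\alpha(\|X\|^2)E+\beta(\|X\|^2)X\|^2$.

Now let $m=n$. Put $J=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, and let $J_i$ act as $J$ on the $i$th factor of $(\mathbb F^n\oplus\mathbb F^n)^{\otimes n}$. These operators commute. Fix unit antisymmetric tensors $\omega\in(\mathbb F^n\oplus0)^{\otimes n}$ and $\omega'\in(0\oplus\mathbb F^n)^{\otimes n}$. Let $C$ contract the first factor with $\xi=(e_1,e_1)$. Then

$$P(X)=\sum_\phi\left(\|C\phi(J_1,\dots,J_n)\omega\|^2+\|C\phi(J_1,\dots,J_n)\omega'\|^2\right)$$

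is a sum of squares of level $k$.

Take $X=\sum\sigma_iu_iv_i^*$ in the domain. The vectors $w_{i,\pm}=(u_i,\pm v_i)/\sqrt2$ form an orthonormal eigenbasis of $J$, with eigenvalues $\pm\sigma_i$. Up to a scalar of modulus one,

$$\omega=(2^nn!)^{-1/2}\sum_{\pi,\epsilon}\operatorname{sgn}(\pi)\,w_{\pi(1),\epsilon_1}\otimes\dots\otimes w_{\pi(n),\epsilon_n},$$

summed over permutations $\pi$ and signs $\epsilon$. The tensor $\omega'$ has the same expansion with the extra factor $\epsilon_1\cdots\epsilon_n$. Applying $\phi(J_1,\dots,J_n)$ multiplies each term by $\phi(\epsilon_1\sigma_{\pi(1)},\dots,\epsilon_n\sigma_{\pi(n)})$.

After contraction, distinct terms are orthogonal unless they differ only in $\epsilon_1$. The remaining cross terms have opposite signs for $\omega$ and $\omega'$, so they cancel. Thus

$$P(X)=\frac1n\sum_{i,\pm}\big(t+f(\sigma(X))\mp b\sigma_i\big)|\xi^*w_{i,\pm}|^2=\frac2n\,G(X),$$

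as required.

For (2.1), write $Y\neq0$ as a convex combination of rank-one matrices of norm $\|\sigma(Y)\|_1\le r\sigma_1(Y)$, and apply Proposition 2.1. □

The restriction on the shape is necessary.

**Theorem 2.3. (Rectangular Obstruction)** *Let $2\le m<n$, and let $f$ be the indicator function of $\{\pm4,\pm5,\pm6\}^m$. Then $f^{[3]}=f^*=6\|\cdot\|_1$, but over either field $(f\circ\sigma)^{[3]}(E)>6$.*

**Proof.** Put $p(x)=(x+6)(x^2-16)(x^2-25)$ and $\chi(x)=(x-6)p(x)$. Then $\chi(0)=-14400$ and $\chi'(6)=p(6)=2640$.

Clearly $p(x)\ge2640$ for $x\ge6$. For $x\le6$ we have $p(x)\le2640$. This is immediate from the factors if $|x|\ge4$, while otherwise

$$p(x)\le2400\exp(x/6-x^2/10)\le2400e^{5/72}<2640 .$$

So $(6-x)(1-p(x)/2640)$ is nonnegative, and hence a sum of squares of polynomials of degree at most three. It equals $6-x$ at the roots of $\chi$. Adding nonnegative multiples of these certificates in the variables $\pm x_i$ proves the first claim.

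Next let $H$ have degree at most six and vanish on $\operatorname{dom}(f\circ\sigma)$. For orthonormal systems $u_1,\dots,u_m\in\mathbb F^m$ and $v_1,\dots,v_m\in\mathbb F^n$ we have

$$H\Big(\sum x_iu_iv_i^*\Big)=\sum c_i\chi(x_i)\qquad(x\in\mathbb R^m),$$

where $c_i$ is the coefficient of $x_i^6$. Indeed, the difference has degree at most five in each variable and vanishes on the grid.

The coefficients of $x_i^2$ show that $c_i=Q(u_iv_i^*)$ for a quadratic form $Q$ depending only on $H$. The constant terms show that $\sum Q(u_iv_i^*)$ does not depend on the orthonormal systems. Since $n>m$, we can choose $v_2,\dots,v_m$ orthogonal to any two given candidates for $v_1$. Hence $Q(uv^*)$ does not depend on the unit vector $v$, and $c_i=c(u_i)$ for a quadratic form $c$.

Define matrices $X_\pm=\sum x_iu_iv_i^*$ by taking $x=(6,0,6,\dots,6)$, $v_i=e_i$, and

$$u_1=\tfrac12e_1\pm\tfrac{\sqrt3}2e_2,\qquad u_2=\tfrac{\sqrt3}2e_1\mp\tfrac12e_2,\qquad u_i=e_i\ \ (i>2).$$

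Then $\langle X_\pm,E\rangle=3$, and the mean of $H(X_\pm)$ is $-10800c(e_1)-3600c(e_2)$. For $\epsilon>0$ choose $a,b>6$ with $\chi(a)=10800\epsilon$ and $\chi(b)=3600\epsilon$. The matrix $X_0=\operatorname{Diag}(a,b,6,\dots,6)$ then satisfies

$$H(X_0)+\tfrac\epsilon2H(X_+)+\tfrac\epsilon2H(X_-)=0$$

for every such $H$.

Any certificate of level three is an everywhere nonnegative polynomial $t-\langle X,E\rangle+H(X)$. Evaluating it at our three matrices gives

$$t\ge\frac{a+3\epsilon}{1+\epsilon}=6+\frac{12}{11}\epsilon+O(\epsilon^2).$$

The right-hand side does not depend on the certificate, and exceeds $6$ for small $\epsilon$. □

Over $\mathbb C$ there is a second obstruction, which persists at every level. It rests on a quantitative version of the standard fact that rank-one matrices determine a Hermitian form.

**Lemma 2.4.** *Let $D$ be a real quadratic form on $\mathbb C^{m\times n}$ with $D(iZ)=D(Z)$ for all $Z$. If $|D(Z)|\le\epsilon\|Z\|^2$ whenever $Z$ has rank one, then*

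$$|D(Y)|\le\epsilon\left(2\|\sigma(Y)\|_1^2-\|Y\|^2\right)\quad\text{for all }Y.$$

**Proof.** The form $D$ is Hermitian. Write $Y=\sum\sigma_ju_jv_j^*$, and let $\zeta_j$ be independent and uniform on the unit circle. The matrix

$$Z=\Big(\sum\zeta_j\sqrt{\sigma_j}\,u_j\Big)\Big(\sum\zeta_l\sqrt{\sigma_l}\,v_l\Big)^*$$

has rank at most one and norm $\|\sigma(Y)\|_1$. The random variables $1$ and $\zeta_j\bar\zeta_l$ (for $j\ne l$) are orthonormal, so

$$\mathbb E\,D(Z)=D(Y)+\sum_{j\ne l}\sigma_j\sigma_lD(u_jv_l^*).$$

The bound follows. □

Conjugating the next function amounts to finding the distance from $Y$ to the matrices of rank at most one.

**Theorem 2.5. (Rank-One Approximation)** *Let $m\ge2$. Let $f(x)=\frac12\|x\|^2$ if $x$ has at most one nonzero component, and $f(x)=+\infty$ otherwise. For every $k\ge1$ we have $f^{[k]}=f^*=\frac12\|\cdot\|_\infty^2$, and*

$$(f\circ\sigma)^{[k]}(Y)=\begin{cases}\frac12\sigma_1(Y)^2,&\text{if }\mathbb F=\mathbb R,\\[2pt] \max\{\frac12\sigma_1(Y)^2,\ \frac14\|Y\|^2\},&\text{if }\mathbb F=\mathbb C.\end{cases}$$

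**Proof.** The value of $f^*$ is clear. In the real case write $Y=bW$, with $b=\sigma_1(Y)$ and $\sigma_1(W)\le1$, and put $B=XW^T$. If $X$ has rank at most one then $(\operatorname{tr}B)^2=\operatorname{tr}B^2$, so

$$b^2+\|X\|^2-2\langle X,Y\rangle=(b-\operatorname{tr}B)^2+(\|X\|^2-\operatorname{tr}B^2).$$

The last term is a positive semidefinite quadratic form. With Proposition 2.1, this settles both the real case and the value of $f^{[k]}$.

In the complex case, suppose that $t+\frac12\|X\|^2-\langle X,Y\rangle=\|\Phi(X)\|^2$ on the domain. Let $a$ and $A$ be the constant and real-linear parts of $\Phi$. Leading terms of squares cannot cancel, so $\Phi$ is affine on each real line spanned by a rank-one matrix $Z$. Therefore

$$\|a\|^2=t,\qquad2\langle a,AZ\rangle=-\langle Z,Y\rangle,\qquad\|AZ\|^2=\tfrac12\|Z\|^2 .$$

The middle identity extends linearly to all $Z$. By Lemma 2.4, $\|AZ\|^2+\|A(iZ)\|^2=\|Z\|^2$ for all $Z$. Taking $Z=Y$ gives $\|Y\|^2\le2\sqrt t\,\|Y\|$. Together with Proposition 2.1, this proves the lower bound.

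For the upper bound, scaling and monotonicity reduce us to $Y=\operatorname{Diag}y$, with $0\le y_j\le1$ and $\sum y_j^2=2$. The vector $(y_j^2)$ is then a convex combination $\sum_{j<l}w_{jl}(e_j+e_l)$. Summing over pairs with $w_{jl}>0$, we have on the domain

$$\sum w_{jl}\Big|\frac{X_{jj}}{y_j}+\frac{\bar X_{ll}}{y_l}-1\Big|^2=1-2\langle X,Y\rangle+\sum_{y_j>0}|X_{jj}|^2+2\sum\frac{w_{jl}}{y_jy_l}\operatorname{Re}(X_{jl}X_{lj}),$$

because $X_{jj}X_{ll}=X_{jl}X_{lj}$. Since $w_{jl}\le y_jy_l$, subtracting the right-hand side from $1+\|X\|^2-2\langle X,Y\rangle$ leaves a positive semidefinite quadratic form. Thus $(f\circ\sigma)^{[1]}(Y)\le\frac12$. □

At $Y=\operatorname{Diag}(1,\dots,1)$ the complex value is $m/2$ times the true one. The theorem also shows that, over $\mathbb C$, the factor $r$ in (2.1) cannot be reduced below $\sqrt{r/2}$.

**Example 2.6.** An unconstrained quartic.
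Let $f(x)=\frac12\|x\|^2+\frac{m^2}4\sum_{j<l}x_j^2x_l^2$. The identity

$$1-\frac1{2m}+f(x)-\sum x_j=\frac12\Big(\sum x_j-1\Big)^2+\sum_{j<l}\Big(\frac m2x_jx_l-\frac1m\Big)^2$$

shows that $f^{[2]}(1,\dots,1)<1$. Over $\mathbb C$, restricting a certificate to matrices of rank at most one shows that $(f\circ\sigma)^{[k]}(\operatorname{Diag}(1,\dots,1))\ge m/4$ for all $k$.

**Corollary 2.7. (Characterization over $\mathbb C$)** *Formula (1.2) holds on $\mathbb C^{m\times n}$ for all $k$ and all proper absolutely symmetric $f$ if and only if $m=1$.*

**Proof.** Theorems 2.2, 2.3 and 2.5 cover every size except $2\times2$. For $z\in\mathbb C^4$, let $X'\in\mathbb R^{2\times4}$ have rows $\operatorname{Re}z$ and $\operatorname{Im}z$, and put

$$X=\frac1{\sqrt2}\begin{pmatrix}z_1+iz_2&z_3+iz_4\\-z_3+iz_4&z_1-iz_2\end{pmatrix}.$$

The correspondence $X\leftrightarrow X'$ is a real-linear isometry, and

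$$\sigma_1(X')^2-\sigma_2(X')^2=|z^Tz|=2\sigma_1(X)\sigma_2(X).$$

Hence $\sigma(X')=T\sigma(X)$, where $Tx=(x_1+x_2,x_1-x_2)/\sqrt2$. The map $T$ is orthogonal, and composition with it preserves absolute symmetry. So the real $2\times4$ example of Theorem 2.3 gives a complex $2\times2$ example. □

## 3. Exactness and rate of convergence

Throughout this section $S$ is the set of unit vectors in $\mathbb R^m$ with at most two nonzero components, where $m\ge2$, and

$$\mathcal V=\sigma^{-1}(S)=\{X\mid\|X\|=1,\ \operatorname{rank}X\le2\}.$$

The convex hull of $\mathcal V$ is the unit ball of the spectral $2$-support norm [10]. By (1.1), its support function is

$$\nu(Y)=\big(\sigma_1(Y)^2+\sigma_2(Y)^2\big)^{1/2}.$$

Since $\mathcal V$ lies on the unit sphere, $\nu\le\delta_{\mathcal V}^{[k]}\le\|\cdot\|$. Thus $\delta_{\mathcal V}^{[k]}$ is a norm, namely the support function of the $k$th theta body. We measure its error by

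$$\varepsilon_k=\max\{\delta_{\mathcal V}^{[k]}(Y)-1\mid\nu(Y)=1\}.$$

**Theorem 3.1. (Real Exactness)** *If $\mathbb F=\mathbb R$ then $\varepsilon_2=0$. In particular, $\delta_S^{[2]}=\delta_S^*$.*

**Proof.** Adding zero rows, we may assume that $m=n$. By Proposition 2.1 it suffices to treat $Y=\operatorname{Diag}y$, where $y=(y_1,\tau,\dots,\tau)$, $0\le\tau\le y_1$ and $y_1^2+\tau^2=1$.

Put $b_i=(1-y_i^2)^{1/2}$. Let $\theta_{ij}=1$ if $1\in\{i,j\}$, and $\theta_{ij}=\tau/y_1$ otherwise. Then $\theta_{ij}=\theta_{ji}\in[0,1]$, and $b_i\theta_{ij}=y_j$ for $i\ne j$.

Let $w$ be a column of $X\in\mathcal V$, and put $Z_{ijl}=w_iX_{jl}-w_jX_{il}$. We claim that

$$\begin{aligned}2\|w\|^2(1-\langle X,Y\rangle)={}&\|(X-Y)^Tw\|^2+\sum_i\Big(b_iw_i-\sum_j\theta_{ij}Z_{ijj}\Big)^2\\&+\sum_{i<j<l}(\theta_{ij}Z_{ijl}+\theta_{jl}Z_{jli}+\theta_{li}Z_{lij})^2+\sum_{i<j}\sum_l(1-\theta_{ij}^2)Z_{ijl}^2 .\end{aligned}$$

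Since $X$ has rank at most two, $Z_{ijl}=\Omega_{ij}v_l$ for some skew-symmetric $\Omega$ and some vector $v$. Every skew-symmetric $K$ satisfies

$$\|Kv\|^2+\sum_{i<j<l}(K_{ij}v_l+K_{jl}v_i+K_{li}v_j)^2=\|v\|^2\sum_{i<j}K_{ij}^2 .$$

Taking $K_{ij}=\theta_{ij}\Omega_{ij}$, we see that the terms of the claim that are quadratic in $Z$ add up to

$$\sum_{i<j}\sum_lZ_{ijl}^2=\|w\|^2-\|X^Tw\|^2 .$$

The terms linear in $Z$ add up to $-2\|w\|^2\langle X,Y\rangle+2\langle X^Tw,Y^Tw\rangle$. Finally, $\sum b_i^2w_i^2=\|w\|^2-\|Y^Tw\|^2$. This proves the claim.

Summing over the columns gives $1-\langle X,Y\rangle\in\Sigma_2(\mathcal V)$. The assertion about $S$ follows from Proposition 2.1. □

For the complex case we need two classical results.

- *Bernstein's inequality* [3, Thm 11.1.2], applied twice. If an entire function $u$ of exponential type at most $\lambda$ satisfies $|u|\le C$ on $\mathbb R$, then $|u''|\le\lambda^2C$ on $\mathbb R$.
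- *Lukács's theorem* [15, Thm 1.21.1]. A polynomial of degree $d$ that is nonnegative on $[0,1]$ has the form $a(s)^2+s(1-s)b(s)^2$ if $d$ is even, and $s\,a(s)^2+(1-s)b(s)^2$ if $d$ is odd. Each summand has degree at most $d$.

**Theorem 3.2. (Complex Rate)** *Let $\mathbb F=\mathbb C$ and $4\le m\le n$. Then for all integers $k,j\ge1$,*

$$\varepsilon_k\ge10^{-6}k^{-2}\qquad\text{and}\qquad\varepsilon_{6j+3}\le95\,j^{-2}.$$

*In particular, no level is exact, and (1.3) holds.*

**Proof.** *The lower bound.* Near $E$, the set $\mathcal V$ contains a small-scale copy of the problem in Theorem 2.5. We examine it at a scale on which polynomials of degree $k$ are nearly affine. Put

$$\eta=10^{-6}k^{-2},\quad y_1=1-5\eta,\quad\tau=(1-y_1^2)^{1/2},\quad Y=\operatorname{Diag}(y_1,\tau,\tau,\tau,0,\dots,0).$$

Then $\nu(Y)=1$ and $9\eta<\tau^2<10\eta$.

Suppose that $\varepsilon_k<\eta$. Then $1+\eta-\langle X,Y\rangle=\|\Phi(X)\|^2$ on $\mathcal V$, with $\deg\Phi\le k$. Put $a=\Phi(E)$ and $\rho=\|a\|=\sqrt{6\eta}$. Note that $k\rho<1/400$ and $\tau<2\rho$.

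Identify $\mathbb C^{3\times3}$ with the block in rows and columns $2,3,4$, and let $A$ be the derivative of $\Phi$ at $E$, restricted to this block. Take $Z$ in the block, of rank one and norm one, and consider

$$\Psi(\theta)=\Phi(E\cos\theta+Z\sin\theta).$$

This is a trigonometric polynomial of degree at most $k$. The argument of $\Phi$ lies in $\mathcal V$, and $|\operatorname{tr}Z|\le1$, so

$$\|\Psi(\theta)\|^2=1+\eta-y_1\cos\theta-\tau(\operatorname{Re}\operatorname{tr}Z)\sin\theta\le(\rho+|\theta|)^2\qquad(\theta\in\mathbb R).$$

Put $\psi=\langle a,\Psi\rangle$. Differentiating the equality once and twice at zero gives

$$2\langle a,AZ\rangle=-\tau\operatorname{Re}\operatorname{tr}Z,\qquad\|AZ\|^2+\psi''(0)=y_1/2.\tag{3.1}$$

The function $u(\theta)=\psi(\theta)\sin(k\theta)/(k\theta)$ has exponential type at most $2k$, and $|u|\le\rho^2+\rho/k$ on $\mathbb R$. Since $u''(0)=\psi''(0)-k^2\rho^2/3$, Bernstein's inequality yields

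$$|\psi''(0)|\le4k\rho+\tfrac{13}3k^2\rho^2\le5k\rho .$$

Hence Lemma 2.4 applies, with $\epsilon=10k\rho$, to

$$D(Z)=\|AZ\|^2+\|A(iZ)\|^2-y_1\|Z\|^2 .$$

At the $3\times3$ identity matrix $I$ it gives $\|AI\|^2\le3+150k\rho<27/8$. The first identity in (3.1) extends linearly to $Z=I$. Therefore

$$9\tau^2\le4\rho^2\|AI\|^2<81\eta ,$$

contradicting $\tau^2>9\eta$.

*The upper bound.* Take $Y=\operatorname{Diag}y$, with $y_1\ge y_2\ge\dots\ge0$ and $y_1^2+y_2^2=1$. Put $\tau=y_2$ and $g=1-\langle X,Y\rangle$. We construct one certificate that works away from the rank-one matrices and one that works near them, and then combine the two. All functions are considered on $\mathcal V$.

Put

$$M=XX^*,\quad N=M-M^2,\quad R=X-MX,\quad s_{il}=M_{ii}M_{ll}-|M_{il}|^2,\quad s=\sum_{i<l}s_{il}.$$

The eigenvalues of $M$ are $\lambda,1-\lambda,0,\dots,0$, and $s=\lambda(1-\lambda)$. Consequently

$$NX=MR=sX,\qquad\|R\|^2=s,\qquad\|M\|^2=1-2s,\qquad N_{ii}=\sum_{l\ne i}s_{il}.$$

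Lagrange's identity expresses $\|B\|^2\|C\|^2-|\operatorname{tr}BC|^2$ and $\|B\|^2\|C\|^2-\|BC\|^2$ as sums of squares of bilinear forms. It follows that $s_{il}$, $s$ and $1-s$ lie in $\Sigma_2$. It also follows that $w^*Nw=\|X\|^2\|X^*w\|^2-\|XX^*w\|^2$ lies in $\Sigma_3$ whenever $w$ is affine in $X$. Our first certificate is therefore

$$2sg=\operatorname{tr}\big((X-Y)^*N(X-Y)\big)+\sum_{i<l}(1-y_i^2-y_l^2)s_{il}\ \in\ \Sigma_3 .\tag{3.2}$$

For the second, write $p\preceq p'$ when $p'-p\in\Sigma_9$. We have

$$2\langle MX,Y\rangle\preceq\|X^*X\|^2+\|X^*Y\|^2=2-2s-\sum(1-y_i^2)M_{ii}.$$

Here $1-y_1^2=\tau^2$, while $1-y_i^2\ge\frac12\ge\frac12\tau^2+\frac14$ for $i>1$. Thus

$$1-\langle MX,Y\rangle\succeq s+\tfrac14\tau^2+\tfrac18(1-M_{11}).\tag{3.3}$$

Next, since $\|(I-M)E\|^2=1-M_{11}-N_{11}$ and $1-\langle X,E\rangle\in\Sigma_1$, completing a square gives

$$\langle R,E\rangle=\langle R,(I-M)E\rangle+s\langle X,E\rangle\preceq3s+\tfrac18(1-M_{11}).\tag{3.4}$$

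The right-hand side is a sum of squares, so the same bound holds for $y_1\langle R,E\rangle$.

Write $Y=y_1E+\tau W$, with $W$ diagonal and entries in $[0,1]$. Put $B=RW^*$ and $t=|\operatorname{tr}B|^2$. Then $\tau\langle R,W\rangle\preceq\frac14\tau^2+t$. Combining this with (3.3) and (3.4), we obtain

$$g\succeq-2s-t.\tag{3.5}$$

To control $t$, note that $B$ has rank at most two, so $(\operatorname{tr}B)^3=3\operatorname{tr}B\operatorname{tr}B^2-2\operatorname{tr}B^3$. The entries of $B$ have degree at most three, and $s-\|B\|^2=\|R\|^2-\|B\|^2\in\Sigma_3$. By Lagrange's identity,

$$t^3\preceq18t|\operatorname{tr}B^2|^2+8|\operatorname{tr}B^3|^2\preceq18ts^2+8s^3 .$$

Also $t^3-48ts^2+128s^3=(t-4s)^2(t+8s)\succeq0$. Eliminating $ts^2$ gives $t^3\preceq90s^3$.

For $\mu>0$, the identity $t^3-\mu^2t+\mu^3=(t-\mu)^2(t+\mu)+\mu t^2$ shows that $t\preceq\mu+t^3/\mu^2$. The same holds for $s$. So (3.5) gives our second certificate,

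$$g+r(s)\in\Sigma_9,\qquad\text{where }r(s)=3\mu+92s^3/\mu^2.\tag{3.6}$$

Finally, take $\mu=j^{-2}$ and define a polynomial $\alpha$ of degree $3j-3$ by

$$\alpha(\sin^2\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^6 .$$

Then $\alpha(0)=1$, and on $[0,1]$ we have $0\le\alpha\le1$ and $s^3\alpha(s)\le\mu^3$. Hence $\alpha$, $(1-\alpha)/s$ and $95\mu-\alpha r$ are nonnegative polynomials on $[0,1]$. By Lukács's theorem, such a polynomial of degree $d$, evaluated at $s(X)$, lies in $\Sigma_{2d}$. Using (3.2) and (3.6),

$$g+95\mu=\alpha(s)\big(g+r(s)\big)+\frac{1-\alpha(s)}s\,sg+\big(95\mu-\alpha(s)r(s)\big)\ \in\ \Sigma_{6j+3}.$$

This proves the upper bound. For $k\ge9$ we have $\lfloor(k-3)/6\rfloor\ge k/14$, which gives (1.3). □

Two questions about real matrices remain open here. We have not decided whether (1.2) always holds for real square matrices. For real rectangular matrices Theorem 2.3 disproves (1.2), but we do not know whether exactness can be lost at every level, as it is over $\mathbb C$.
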